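# Radial Kernels on Curved Spaces and Krein's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which radial kernels remain positive definite when the Euclidean distance is replaced by a curved one. We consider all the profiles that are valid in every Euclidean dimension. We prove that such a profile is locally valid on every analytic Riemannian manifold if and only if its spectral density $\rho$ satisfies Krein's condition $\int_1^\infty \xi^{-2}\log\rho(\xi)\,d\xi>-\infty$. When the condition holds and the profile decays fast enough, every small length scale gives a universal kernel on any compact set without cut points. When it fails, no length scale gives a valid kernel on any open subset of a sphere, or of the Wasserstein space of Gaussian distributions, in dimension at least two. For analytic profiles we also prove a sharp lower bound on the curvature of the input space.

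## 1 Introduction

**Context: radial kernels for non-Euclidean inputs.** Kernel machines and Gaussian process (GP) models need a positive definite kernel. For vector inputs, the usual choice is $F(\|x-y\|/\ell)$, with a length scale $\ell$ and a Gaussian, Matérn or rational quadratic profile $F$. Directions, subspaces, covariance matrices and distributions come with their own distance, which is not Euclidean. One can map such inputs to a Hilbert space [1, 13], at the price of changing the distance. One can also expand a kernel in Laplace eigenfunctions [4], which must then be computed. The most direct option is to evaluate $F$ at the true distance, but the result need not be positive definite. Da Costa, Mostajeran, Ortega and Said [7] raise the problem of finding an explicit criterion for such distance kernels.

**Context: known validity results.** On a complete Riemannian manifold, the Gaussian profile is valid at all length scales only if the manifold is Euclidean [9, 13]. Feragen and Hauberg [8] then drew attention to restricted ranges of length scales. The Gaussian profile fails at every length scale on the circle [6], on closed manifolds that are not simply connected [17], and on compact and most non-compact symmetric spaces [7]. For square integrable kernels on non-compact symmetric spaces, [7] gives a criterion in terms of the spherical transform. The Matérn profile is valid on a whole sphere only for smoothness at most $1/2$ [11], and its validity on positive definite matrices is studied in [18]. The exponential profile at small length scales is analyzed by pseudodifferential methods in [10]. Each of these works treats a particular family of profiles or a highly symmetric space. Moreover, an obstruction on the whole space does not say whether a kernel can be used on the region containing the data.

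**Contributions.** We solve the local form of the problem for the whole Schoenberg class of profiles. **1)** We prove that a profile is locally valid on all analytic manifolds exactly when it satisfies Krein's condition. This condition is already necessary near any single point that has a conjugate point. **2)** Under this condition and a decay assumption, we obtain universal kernels on arbitrary compact sets without cut points. No symmetry is needed, and the squared distance may be replaced by an analytic divergence. **3)** For a profile with radius of analyticity $R$, we show that validity forces the sectional curvature to be at least $-\pi^2/(R\ell)^2$. The constant is optimal, and entire profiles force flatness. **4)** We show that Krein's condition is also the exact criterion for the Wasserstein distance between Gaussian distributions.

**Outline.** Section 2 introduces profiles, Krein's condition and regular divergences. Section 3 contains the criterion and the curvature bound, and Section 4 treats distribution inputs. All the proofs are in the Appendix.

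## 2 Definitions and basic properties of radial kernels

### 2.1 General definitions and notations

A symmetric kernel $k$ is *positive definite* when all its Gram matrices are positive semidefinite. A continuous positive definite kernel on a compact set $S$ is *universal* when the functions $k(\cdot,x)$ span a dense subspace of $C(S)$. For a finite signed measure $\mu$, we write $\|\mu\|$ for its total variation norm, $\hat\mu(\xi)=\int e^{-i\xi\cdot x}d\mu(x)$, and
$$k[\mu]=\iint k(x,y)\,d\mu(x)\,d\mu(y).$$
The product $z\cdot v=\sum_j z_jv_j$ is bilinear on $\mathbb C^d$, and $|z|$ is the Euclidean norm.

Manifolds are connected, complete and Riemannian, with distance $d_M$. A manifold is *analytic* when its charts and its metric are real analytic. A subset is *cut-free* when none of its points lies in the cut locus of another. For instance, an open hemisphere is cut-free, and so is every simply connected manifold of nonpositive curvature.

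### 2.2 Profiles and Krein's condition

A *profile* is a function
$$F(r)=\int_{[0,\infty)}e^{-\lambda r^2}\,d\nu(\lambda),$$
where $\nu\ne\delta_0$ is a probability measure. By Schoenberg's theorem [21], profiles are exactly the non-constant continuous functions with $F(0)=1$ for which $F(|x-y|)$ is positive definite in every dimension. They satisfy $F'(r)<0$ for $r>0$. We have $F(r)=\int_{\mathbb R}e^{i\xi r}d\Lambda(\xi)$, where
$$\Lambda=\nu(\{0\})\,\delta_0+\rho(\xi)\,d\xi,\qquad \rho(\xi)=\int_{(0,\infty)}(4\pi\lambda)^{-1/2}e^{-\xi^2/(4\lambda)}\,d\nu(\lambda).$$
On $(0,\infty)$, the spectral density $\rho$ is positive and continuous, and it decreases to zero. *Krein's condition* is
$$\int_1^\infty\frac{\log\rho(\xi)}{\xi^2}\,d\xi>-\infty. \tag{K}$$
It is unchanged when $F$ is replaced by $F(\cdot/\ell)$. In prediction theory, it means that the stationary GP on $\mathbb R$ with covariance $F$ is not determined by its past [15].

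The *radius of analyticity* of $F$ is
$$R=\sup\Big\{a\ge0:\int e^{a^2\lambda}d\nu(\lambda)<\infty\Big\}\in[0,\infty].$$
The integral here equals $\int e^{a\xi}d\Lambda(\xi)$. Hence, when $R>0$, the profile is holomorphic on $\{|\operatorname{Im}r|<R\}$, the density $\rho$ decays exponentially, and (K) fails.

We say that $F$ is *valid near a point* $p$ of a metric space $(E,d_E)$ when there exist a neighborhood $U$ of $p$ and $\ell>0$ such that $F(d_E/\ell)$ is positive definite on $U$.

### 2.3 Regular divergences

A *regular divergence* on an open set $\Omega\subset\mathbb R^d$ is a symmetric real analytic function $D$ on $\Omega\times\Omega$ that vanishes on the diagonal and satisfies, on each compact subset of $\Omega$, a bound $D(x,y)\ge\delta|x-y|^2$ with $\delta>0$.

On an analytic manifold, the pairs of cut points form a closed set, outside of which $d_M^2$ is analytic. A compact cut-free set $S$ therefore has a cut-free open neighborhood. This neighborhood lies in the single chart $\exp_p^{-1}$, for any $p\in S$, and $d_M^2$ is a regular divergence in this chart.

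## 3 A criterion for radial kernels on curved spaces

### 3.1 Characterization of the valid profiles

Our main result reduces the geometric question to a one-dimensional integral.

**Theorem 3.1.** *For a profile $F$, the following are equivalent.*

1. *$F$ satisfies (K).*
2. *$F$ is valid near every point of every analytic manifold.*
3. *On some analytic manifold, $F$ is valid near a point that has a conjugate point along some geodesic.*

If $p$ has no conjugate point, then $\exp_p$ is a covering map, so the universal cover is not compact. This gives a complete answer for many usual input spaces.

**Corollary 3.2.** *Let $M$ be a closed analytic manifold of dimension at least two with finite fundamental group, and let $p\in M$. Then $F$ is valid near $p$ if and only if (K) holds.*

The corollary covers spheres, projective spaces, Grassmannians and rotation groups of dimension at least two. For example, a geodesic rational quadratic kernel is indefinite on every spherical cap, whatever the size of the cap and the length scale.

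### 3.2 Positive definiteness and universality on compact sets

The next result contains the sufficiency part of Theorem 3.1. It also allows the input set to be fixed in advance.

**Theorem 3.3.** *Let $D$ be a regular divergence on $\Omega\subset\mathbb R^d$, let $F$ satisfy (K), and set $K_\ell=F(\sqrt D/\ell)$.*

1. *For each $p\in\Omega$ and all small $\ell$, $K_\ell$ is positive definite on a neighborhood of $p$, which may depend on $\ell$.*
2. *Assume that $F(r)=o(r^{-d})$ as $r\to\infty$, and let $S\subset\Omega$ be compact. There are $c_1,c_2,\ell_0>0$ such that, for all $\ell\le\ell_0$,*
$$K_\ell(x,y)-c_1F(c_2|x-y|/\ell)$$
*is positive definite on $S$. In particular, $K_\ell$ is strictly positive definite and universal on $S$.*

The Gaussian components $e^{-\lambda D}$ of the kernel may all be indefinite. The proof shows that their negative parts are exponentially small in $\lambda$. Condition (K) then provides cutoff functions smooth enough for the positive part of the mixture to absorb these errors.

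The first step uses the contour deformations of analytic Bergman kernel theory [2, 20, 22], and is related to the positivity theorem of Catlin and D'Angelo for high powers of Hermitian forms [5]. The cutoff and continuation lemmas in the Appendix are variants of classical results on quasi-analytic classes [12, 14].

### 3.3 Influence of the curvature for analytic profiles

When (K) fails, validity depends on the manifold. Theorem 3.1 excludes conjugate points, and the following theorem limits negative curvature. It does not require an analytic metric.

**Theorem 3.4.** *Let $F$ have radius of analyticity $R>0$. Assume that $F(d_M/\ell)$ is positive definite on an open subset $U$ of a smooth manifold of dimension at least two.*

1. *All sectional curvatures on $U$ are at least $-\pi^2/(R\ell)^2$.*
2. *If $R=\infty$, then the metric is flat on $U$.*

The Pick function argument in the proof is that of Lempert and Szőke for Grauert tubes [16]. Here the required holomorphic extension comes from the feature map of the kernel. The constant $\pi$ cannot be improved.

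**Proposition 3.5.** *For every $0<R<\pi$, there is a profile with radius of analyticity $R$ such that $F(d_M)$ is positive definite on the three-dimensional hyperbolic space of curvature $-1$.*

The table gives the consequences for some families of profiles.

| Profile | (K) | Local validity on analytic manifolds |
|---|---|---|
| Matérn, and $e^{-r^q}$ with $0<q<2$ | holds | always |
| $\rho\propto e^{-\lvert\xi\rvert^\beta}$ with $0<\beta<1$, for which $F$ is $C^\infty$ | holds | always |
| $(1+r^2)^{-\alpha}$ with $\alpha>0$ | fails | requires no conjugate point and curvature at least $-\pi^2/\ell^2$ |
| Finite Gaussian mixtures, and $\rho\propto e^{-\lvert\xi\rvert^\beta}$ with $1<\beta\le2$ | fails | exactly when the metric is flat |

## 4 Gaussian processes using distances between distributions

Let $\mathcal G_n$ be the set of Gaussian distributions on $\mathbb R^n$ with invertible covariance. It has dimension $d=n(n+3)/2$. The quadratic Wasserstein distance on it is given by (see [3])
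$$\mathcal W_2^2\big(\mathcal N(m,A),\mathcal N(m',B)\big)=|m-m'|^2+\operatorname{tr}\big(A+B-2(A^{1/2}BA^{1/2})^{1/2}\big). \tag{1}$$
This space is incomplete and has no conjugate points, so Theorem 3.1 gives no obstruction. The criterion is nevertheless the same.

**Proposition 4.1.** *Let $n\ge2$ and $P\in\mathcal G_n$. A profile $F$ is valid near $P$ in $(\mathcal G_n,\mathcal W_2)$ if and only if (K) holds. If (K) holds and $F(r)=o(r^{-d})$, then on each compact subset of $\mathcal G_n$, $F(\mathcal W_2/\ell)$ is a universal covariance function for all small $\ell$.*

Thus a GP indexed by a compact subset of $\mathcal G_n$ can have a Matérn covariance of any smoothness in the exact Wasserstein distance. If the subset has nonempty interior, it cannot have a rational quadratic one.

**Remark 4.2.** Theorem 3.3 does not use the triangle inequality. Consider a minimal exponential family with log-partition function $A$. The symmetrized Kullback–Leibler divergence, used for kernels in [19], equals $(\theta-\theta')\cdot(\nabla A(\theta)-\nabla A(\theta'))$. It is a regular divergence on the interior of the natural parameter space, so the theorem applies to it.

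## 5 Conclusion

Krein's condition separates the radial kernels that transfer locally to every analytic geometry from those that constrain the geometry. It is the exact criterion on closed analytic manifolds with finite fundamental group and on Gaussian distributions with the Wasserstein distance. Our proofs do not give a practical value of $\ell_0$. For profiles that fail (K), on manifolds without conjugate points, we give necessary conditions and examples but no full classification.

## A Proofs and some additional results for Section 3

### A.1 Sufficiency of Krein's condition

Fix a compact set $S\subset\mathbb R^d$. Let $S_r$ be its closed $r$-neighborhood in $\mathbb R^d$ and $V_r$ its open $r$-neighborhood in $\mathbb C^d$. Given $\tau,L>0$ and $0<\delta\le1$, let $\mathcal D$ be the class of symmetric holomorphic functions $D$ on $V_{4\tau}\times V_{4\tau}$ such that:

- $|D|\le L$ and $D(z,z)=0$;
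- at real points, $D$ is real and $D(x,y)\ge2\delta|x-y|^2$.

Every regular divergence defined near $S$ belongs to such a class. The constants below are uniform over $\mathcal D$, and may change from line to line.

Write $G_\lambda(x,y)=e^{-\lambda|x-y|^2}$. For $0<\lambda\le\lambda'$,
$$G_\lambda[\mu]=(4\pi\lambda)^{-d/2}\int e^{-|\xi|^2/(4\lambda)}|\hat\mu(\xi)|^2d\xi,\qquad G_{\lambda'}[\mu]\ge(\lambda/\lambda')^{d/2}G_\lambda[\mu]. \tag{2}$$

**Lemma A.1.** *There are $r\in(0,\tau)$, $\kappa\in(0,1)$ and $\alpha,C>0$ with the following property. Let $D\in\mathcal D$, $c(x,y)=D(x,y)-\delta|x-y|^2$, $a\in S_{2\tau}$ and $\lambda\ge0$. Every signed measure $\mu$ on the real ball $B(a,r)$ satisfies*
$$e^{-\lambda c}[\mu]\ge\kappa\Big(\int e^{-\delta\lambda|x-a|^2}d\mu(x)\Big)^2-Ce^{-\alpha\lambda}\|\mu\|^2.$$

*Proof.* Bounded values of $\lambda$ are handled by increasing $C$, so we take $\lambda$ large.

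*Step 1: normalization.* The function $c$ vanishes to second order on the diagonal. Its quadratic Taylor polynomial at $(a,a)$ is $Q(x-y)$, with $\delta|x|^2\le Q(x)\le C|x|^2$. Choose a real matrix $A$ with $Q(Ax)=|x|^2/2$. For a small constant $s>0$ and $|z|,|v|\le3$, set
$$\psi(z,v)=-s^{-2}c(a+sAz,a+sAv),\qquad\psi_0(z,v)=-\tfrac12(z-v)\cdot(z-v).$$
By Cauchy's estimates, $\psi-\psi_0$ and its derivatives up to order three are $O(s)$.

We use these coordinates and rename $s^2\lambda$ as $\lambda$. The kernel becomes $e^{\lambda\psi}$. The test function becomes $e^{-\lambda q}$, where $q(x)=\delta|Ax|^2$ satisfies $b|x|^2\le q(x)\le|x|^2/2$ for a constant $b\in(0,1/4]$. It suffices to treat $\|\mu\|=1$, with $\mu$ supported in $\{|x|\le1/8\}$.

The function $\omega(z)=\psi(z,\bar z)/2$ is real. Since $\psi-\psi_0$ vanishes to second order on the diagonal, $\omega(z)=(1+O(s))|\operatorname{Im}z|^2$. Equip the unit ball $B$ of $\mathbb C^d$ with the measure $m$ equal to $(\lambda/\pi)^d$ times Lebesgue measure. Let $T$ be the self-adjoint operator on $L^2(B,m)$ with kernel
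$$T(z,w)=\exp\big(\lambda[\psi(z,\bar w)-\omega(z)-\omega(w)]\big).$$
As a function of $w$, the real part of the bracket vanishes with its gradient at $w=z$, and its real Hessian is $-I+O(s)$. Hence
$$|T(z,w)|\le e^{-\lambda|z-w|^2/4}. \tag{3}$$
The space $\mathcal O$ of functions $fe^{-\lambda\omega}$, with $f$ bounded and holomorphic on $B$, is stable under $T$.

*Step 2: a weighted estimate.* Fix a smooth $\varphi:\mathbb C^d\to[0,1]$ equal to $1$ for $|z|\le1/4$ and to $0$ for $|z|\ge1/2$. Let $\Gamma=1+8^d$. We claim that, for small constants $s,\beta>0$ and large $\lambda$,
$$u\in\mathcal O,\quad 0\le t\le\beta\lambda,\quad|u|\le e^{t\varphi}\quad\Longrightarrow\quad|u-Tu|\le\max\big(\tfrac12e^{t\varphi},\Gamma\big). \tag{4}$$
If $|z|\ge1/2$, then $\varphi(w)\le C|w-z|^2$. For small $\beta$, (3) gives $|Tu(z)|\le\int e^{-\lambda|w-z|^2/8}dm(w)\le8^d$, which proves (4) at $z$.

Now let $|z|<1/2$, $\Delta=\{w:|w-z|\le1/4\}$ and $u=fe^{-\lambda\omega}$. Write
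$$\psi(z,v)-\psi(w,v)=(z-w)\cdot\Theta(w,v),\qquad\Theta(w,v)=\int_0^1\partial_1\psi(w+y(z-w),v)\,dy.$$
Then $\Theta(w,v)=v-(z+w)/2+O(s)$ in $C^1$. For $\theta\in\mathbb C^d$, set
$$H(w,\theta)=e^{-\lambda\omega(z)}e^{\lambda(z-w)\cdot\theta}f(w),\qquad\theta_0(w)=\bar w-(z+w)/2.$$
By (3), uniformly as $\lambda\to\infty$,
$$Tu(z)=\int_\Delta H\big(w,\Theta(w,\bar w)\big)\,dm(w)+o(1).$$
A direct computation gives
$$\operatorname{Re}\big[(z-w)\cdot\theta_0(w)\big]+|\operatorname{Im}w|^2-|\operatorname{Im}z|^2=-|w-z|^2/2.$$
Therefore, for small $s$ and $\beta$,
$$|H(w,\theta)|\le e^{-\lambda/64}\quad\text{when }w\in\partial\Delta\text{ and }\theta=\theta_0(w)+O(s+\beta). \tag{5}$$

By the contraction principle, there is $\zeta=O(\beta)$ such that
$$\partial_1\psi(z,\bar z+\zeta)=\partial_1\psi(z,\bar z)+2(t/\lambda)\,\partial_z\varphi(z).$$
Put $\theta_1(w)=\Theta(w,\bar w+\zeta)$. The form $H(w,\Theta(w,v))\,dv\wedge dw$ is holomorphic of top degree, hence closed. We apply Stokes' theorem to the family of graphs $v=\bar w+y\zeta$, $0\le y\le1$, over $\Delta$. The lateral boundary contributes $o(1)$ by (5), so
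$$Tu(z)=\int_\Delta H(w,\theta_1(w))\,dm(w)+o(1).$$

The modulus of this integrand is at most $e^{t\varphi(z)+\lambda g(w)}$, where
$$g(w)=\operatorname{Re}\big[(z-w)\cdot\theta_1(w)\big]+\omega(w)-\omega(z)+(t/\lambda)(\varphi(w)-\varphi(z)).$$
We have $g(z)=0$, and $\nabla g(z)=0$ by the choice of $\zeta$. The Hessian of $g$ is $-I+O(s+\beta)$. Thus $g(w)\le-|w-z|^2/4$, and the integral of the modulus is at most $4^de^{t\varphi(z)}$. Inserting the factor $\det(\partial\theta_1/\partial\bar w)=1+O(s)$ therefore changes the integral by $O(s)e^{t\varphi(z)}$.

After this insertion, the integral is a fixed multiple of the integral of the closed form $H(w,\theta)\,d\theta\wedge dw$ over the graph of $\theta_1$. We deform $\theta_1$ linearly to $\theta_0$ and use Stokes' theorem and (5) again. Since $\partial\theta_0/\partial\bar w=I$,
$$Tu(z)=\int_\Delta H(w,\theta_0(w))\,dm(w)+O(s)e^{t\varphi(z)}+o(1).$$
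Finally, $H(w,\theta_0(w))$ is $e^{-\lambda|w-z|^2}$ times a holomorphic function of $w$ whose value at $z$ is $u(z)$. By the mean value property, its integral is $(1-o(1))u(z)$. This proves (4).

*Step 3: iteration.* Let $h=\log(2\Gamma)$. For $t\ge h$, the bound in (4) is at most $\Gamma e^{(t-h)\varphi}$. Call $u\in\mathcal O$ *concentrated* if $|u|\le e^{\beta\lambda(\varphi-1)}$. For such $u$, induction gives
$$|(I-T)^ju|\le\Gamma^je^{-\beta\lambda}e^{(\beta\lambda-jh)\varphi}\le2^{-j}\qquad\text{when }jh\le\beta\lambda. \tag{6}$$
Let $N$ be the largest odd integer not exceeding $\beta\lambda/h$, and let $P=\sum_{j<N}(I-T)^j$. The polynomial $(1-(1-x)^N)/x$ is positive on $\mathbb R$ because $N$ is odd. Hence $P$ is a positive operator, and $TP=I-(I-T)^N$.

Take $k=\int T(\cdot,y)\,d\mu(y)$ and $u=e^{-\lambda(q+\omega)}$, with $q$ extended holomorphically. We have $|u(z)|\le e^{-b\lambda|z|^2}$. By this bound and (3), both $k$ and $u$ are concentrated if $\beta\le\min(1/256,b/16)$. Since $\langle v,k\rangle=\int Tv\,d\mu$ for all $v$, (6) yields
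$$\big|\langle Pk,k\rangle-e^{\lambda\psi}[\mu]\big|\le2^{-N},\qquad\Big|\langle Pu,k\rangle-\int e^{-\lambda q}d\mu\Big|\le2^{-N},$$
and $\langle Pu,u\rangle\le2\int|u|\,dm\le2b^{-d}$. The inequality $|\langle Pu,k\rangle|^2\le\langle Pu,u\rangle\langle Pk,k\rangle$ concludes the proof. ∎

**Lemma A.2.** *There are $\kappa\in(0,1)$ and $\alpha,C>0$ such that, for $D\in\mathcal D$, $\lambda\ge0$ and $\mu$ supported in $S_\tau$,*
$$e^{-\lambda D}[\mu]\ge\kappa G_{\delta\lambda}[\mu]-Ce^{-\alpha\lambda}\|\mu\|^2.$$

*Proof.* The case $\lambda=0$ is immediate. For $\lambda>0$, let $d\mu_a=e^{-2\delta\lambda|x-a|^2}d\mu$. A Gaussian integral gives
$$e^{-\lambda D}[\mu]=(4\delta\lambda/\pi)^{d/2}\int_{\mathbb R^d}e^{-\lambda c}[\mu_a]\,da.$$
The part of $\mu_a$ outside $B(a,r)$ has norm at most $e^{-2\delta\lambda r^2}\|\mu\|$. The part inside is zero unless $a\in S_{2\tau}$, in which case Lemma A.1 applies to it. Since $0\le e^{-\lambda c}\le1$, we obtain, with a smaller $\alpha$,
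$$e^{-\lambda c}[\mu_a]\ge\kappa\Big(\int e^{-3\delta\lambda|x-a|^2}d\mu(x)\Big)^2-Ce^{-\alpha\lambda}\|\mu\|\,\|\mu_a\|.$$
We integrate against $(4\delta\lambda/\pi)^{d/2}da$. The square gives $(2/3)^{d/2}G_{3\delta\lambda/2}[\mu]$, and $\|\mu_a\|$ gives $2^{d/2}\|\mu\|$. We conclude with (2). ∎

We now replace the total variation norm by a much weaker one. Set
$$W(\xi)=\min\big(1,\rho(|\xi|/\sqrt\delta)\big)^{d/2},\qquad\|\mu\|_W=\|W\hat\mu\|_{L^2(\mathbb R^d)}.$$
Jensen's inequality gives $\int_{(0,\infty)}(4\pi\lambda)^{-d/2}e^{-|\xi|^2/(4\delta\lambda)}d\nu\ge W(\xi)^2$. Hence (2) implies, for $0<\ell\le1$,
$$\int G_{\delta\lambda/\ell^2}[\mu]\,d\nu(\lambda)\ge\ell^d\|\mu\|_W^2. \tag{7}$$
Taking a Dirac mass shows that $W\in L^2$.

**Lemma A.3.** *Assume (K) and let $0<\eta\le\tau$. There are a constant $C$ and a smooth $\chi:\mathbb R^d\to[0,1]$, equal to $1$ near $S$ and supported in $S_\eta$, with the following property. For $E$ bounded and holomorphic on $V_{2\eta}\times V_{2\eta}$ and $f,g\in L^2(\mathbb R^d)$,*
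$$\Big|\iint\chi(x)\chi(y)E(x,y)f(x)g(y)\,dx\,dy\Big|\le C\sup|E|\;\|W^2\hat f\|_2\,\|W^2\hat g\|_2.$$

*Proof.* Write $W(\xi)^3=e^{-\theta(|\xi|)}$ and $t_j=\inf\{t\ge1:\theta(t)\ge j\}$ for $j\ge1$. The function $\theta$ is nondecreasing, and (K) gives
$$\sum_j1/t_j\le\int_1^\infty\theta(t)\,t^{-2}dt<\infty.$$
Let $a_j=2e\sqrt d/t_{j+j_0}$, with $j_0$ so large that $\sum_ja_j\le\eta/(4\sqrt d)$. Let $\chi$ be the convolution of the indicator of $S_{\eta/2}$ with the uniform laws on all the cubes $[-a_j,a_j]^d$. It equals $1$ near $S$, it is supported in $S_\eta$, and
$$|\partial_i^k\chi|\le M_k:=(a_1\cdots a_k)^{-1}.$$

Let $u$ be holomorphic on $V_{2\eta}$ with $|u|\le1$. The sequence $a_j$ is nonincreasing, so $ja_j\le\eta$ and $M_jM_{k-j}\le M_k$. Cauchy's estimates give $|\partial_i^ku|\le k!\,\eta^{-k}\le M_k$ on $S_\eta$, hence $|\partial_i^k(\chi u)|\le2^kM_k$. Integration by parts in the largest coordinate of $\xi$ yields
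$$|\widehat{\chi u}(\xi)|\le C\prod_{j=1}^k\frac{t_{j+j_0}}{e|\xi|}.$$
We take $k=\max(0,\lfloor\theta(|\xi|)\rfloor-j_0)$ if $|\xi|\ge1$, and $k=0$ otherwise. This gives $|\widehat{\chi u}|\le CW^3$.

Applied in each variable, this bounds the Fourier transform of $\chi(x)\chi(y)E(x,y)$ by $C\sup|E|\,W(\xi)^3W(\xi')^3$. The lemma follows from Parseval's identity, the Cauchy–Schwarz inequality and $W\in L^2$. ∎

**Lemma A.4.** *Assume (K). There are $\kappa,\alpha',C>0$ such that, for $D\in\mathcal D$, $\lambda\ge0$ and $\mu$ supported in $S$,*
$$e^{-\lambda D}[\mu]\ge\kappa G_{\delta\lambda}[\mu]-Ce^{-\alpha'\lambda}\|\mu\|_W^2.$$

*Proof.* Take $\kappa,\alpha$ from Lemma A.2 and let $E=e^{-\lambda D}-\kappa G_{\delta\lambda}$, extended holomorphically. Since $D\ge0$ on $S\times S$, we can choose $\eta$, independently of $\lambda$, such that $|E|\le2e^{\alpha\lambda/4}$ on $V_{2\eta}\times V_{2\eta}$. Let $\mathcal Q(f,g)$ be the symmetric bilinear form in Lemma A.3. For real $f$, Lemma A.2 gives $\mathcal Q(f,f)\ge-Ce^{-\alpha\lambda}\|\hat f\|_2^2$.

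Let $\epsilon=e^{-\alpha\lambda/3}$ and write $f=f_1+f_2$, with $\hat f_1=\hat f\,1_{\{W\ge\epsilon\}}$. Then $\|\hat f_1\|_2\le\epsilon^{-1}\|W\hat f\|_2$ and $\|W^2\hat f_2\|_2\le\epsilon\|W\hat f\|_2$. Therefore
$$\mathcal Q(f,f)=\mathcal Q(f_1,f_1)+\mathcal Q(f_2,f+f_1)\ge-C\big(e^{-\alpha\lambda}\epsilon^{-2}+e^{\alpha\lambda/4}\epsilon\big)\|W\hat f\|_2^2.$$
We apply this to mollifications of $\mu$ and pass to the limit. The result follows with $\alpha'=\alpha/12$. ∎

**Proof of Theorem 3.3.** We start with part 2. Let $\mathcal E$ be the left-hand side of (7), which is the energy of $\mu$ for the kernel $F(\sqrt\delta\,|x-y|/\ell)$. We apply Lemma A.4 at $\lambda/\ell^2$ and integrate against $\nu$. With (7), this gives
$$K_\ell[\mu]\ge\kappa\mathcal E-CF(\sqrt{\alpha'}/\ell)\|\mu\|_W^2\ge\big(\kappa-C\ell^{-d}F(\sqrt{\alpha'}/\ell)\big)\mathcal E.$$
For small $\ell$, the right-hand side is at least $\kappa\mathcal E/2$, which is positive for every $\mu\ne0$. This proves strict positive definiteness, and universality follows from the Hahn–Banach theorem.

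For part 1, an affine change of variables lets us assume that $p=0$ and that the quadratic Taylor polynomial of $D$ at $(0,0)$ is $|x-y|^2$. Let $D_\ell(x,y)=\ell^{-2}D(\ell x,\ell y)$. As $\ell\to0$, $D_\ell(z,v)$ converges to $(z-v)\cdot(z-v)$ locally uniformly on $\mathbb C^{2d}$. The difference vanishes to second order on the diagonal. Thus, for small $\ell$, the functions $D_\ell$ lie in a single class $\mathcal D$, with $S$ the closed unit ball, $\tau=1$ and $\delta=1/4$.

Decrease $\kappa$ in Lemma A.4 so that $\kappa\le\delta^{d/2}$, and fix $\lambda_0$ with $Ce^{-\alpha'\lambda_0}\le\kappa/2$. For $\lambda\ge\lambda_0$,
$$e^{-\lambda D_\ell}[\mu]\ge\kappa G_{\delta\lambda}[\mu]-\tfrac\kappa2\|\mu\|_W^2. \tag{8}$$
For $\lambda\le\lambda_0$, Lemma A.3 and mollification give $e^{-\lambda D_\ell}[\mu]\ge G_\lambda[\mu]-o(1)\|\mu\|_W^2$, uniformly as $\ell\to0$. By (2), inequality (8) then holds for all $\lambda$ when $\ell$ is small. Integrating it and using (7) with length scale $1$, we get $F(\sqrt{D_\ell})[\mu]\ge0$. Hence $K_\ell$ is positive definite on the ball of radius $\ell$. ∎

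### A.2 Necessity of Krein's condition

We use two classical facts. The first is the *two-constants theorem*. Let $O\subset\mathbb C$ be a domain containing a nondegenerate segment $\mathcal I$ and a compact set $E$. There is $\eta\in(0,1)$ such that every holomorphic $f$, scalar or Hilbert-valued, with $|f|\le B$ on $O$ and $|f|\le\epsilon\le B$ on $\mathcal I$, satisfies $|f|\le\epsilon^\eta B^{1-\eta}$ on $E$.

The second concerns a unit-speed geodesic $\gamma$, whose normal spaces we identify by parallel transport. Let $t\mapsto J(s,t)$ be the normal Jacobi matrix with $J(s,s)=0$ and $\partial_tJ(s,s)=I$. When $J(s,t)$ is invertible, points near $\gamma(s)$ and $\gamma(t)$ are joined by a unique geodesic near $\gamma$. Let $l$ be its length. The mixed derivative of $F(l)$ in normal directions $e$ at $\gamma(s)$ and $e'$ at $\gamma(t)$ is
$$-F'(t-s)\,\big\langle e,J(s,t)^{-1}e'\big\rangle. \tag{9}$$
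Indeed, for $s<t$, the first variation of $l$ along $e$ is $-\langle e,v\rangle$, with $v$ the initial unit velocity. This vanishes at $\gamma$, and the derivative of $v$ along $e'$ is $J(s,t)^{-1}e'$. The case $s>t$ follows by symmetry.

Let $\mathcal B$ be the set of functions $h(t)=\int e^{i\xi t}f(\xi)\,d\Lambda(\xi)$ with $\|f\|_{L^2(\Lambda)}\le1$. By weak compactness, $\mathcal B$ is closed under pointwise limits.

**Lemma A.5.** *Let $F(d_E)$ be positive definite on a metric space $E$. Let $x\in E$ and let $\gamma:\mathcal I\to E$ be an isometric embedding of an interval. Then $t\mapsto F(d_E(x,\gamma(t)))$ is the restriction to $\mathcal I$ of an element of $\mathcal B$.*

*Proof.* Let $\Phi$ be a feature map into a complexified Hilbert space. The assignment $\Phi(\gamma(t))\mapsto e^{i\xi t}$ preserves inner products. It extends to an isometry from the closed span of these vectors into $L^2(\Lambda)$. We apply it to the projection of the unit vector $\Phi(x)$ on this span. ∎

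**Lemma A.6.** *Assume that (K) fails. Let $h\in\mathcal B$ and let $u$ be real analytic on an open interval $\mathcal J$. If $h=u$ on a nondegenerate subinterval, then $h=u$ on $\mathcal J$.*

*Proof.* Let $h=u$ near $x_0$ and let $x_*\in\mathcal J$. By symmetry we assume $x_*>x_0$. It suffices to show that $v=(h-u)*\phi$ vanishes on $[x_0,x_*]$ for every smooth probability density $\phi$ supported close enough to $0$. Choose $r_0>0$ such that $v=0$ on $[x_0-r_0,x_0]$ and $u*\phi$ is bounded and holomorphic on the complex $2r_0$-neighborhood of $[x_0,x_*]$.

Define $v_\sigma$ like $v$, with the spectral integral of $h*\phi$ restricted to $|\xi|\le\sigma$. The Cauchy–Schwarz inequality and the monotonicity of $\rho$ give, with $C\ge1$ and at points of this neighborhood,
$$|v_\sigma(z)|\le Ce^{\sigma|\operatorname{Im}z|},\qquad|v(x)-v_\sigma(x)|\le C\sqrt{\rho(\sigma)}\quad\text{for real }x.$$

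Let $\eta$ be the two-constants exponent for the disc $\{|z|<2\}$, the segment $[-1,0]$ and the set $[0,1]$. For large $k$, define
$$\theta_k=(2/\eta)^k,\qquad C\sqrt{\rho(\sigma_k)}=e^{-\theta_k},\qquad r_k=\min\big(r_0,\eta\theta_k/(8\sigma_k)\big).$$
On $[\sigma_k,\sigma_{k+1}]$ we have $-\log\rho=O(\theta_k)$. The failure of (K) thus gives $\sum\theta_k/\sigma_k=\infty$, and so $\sum r_k=\infty$.

Suppose that $|v|\le e^{-\theta_k}$ on $[x_0-r_0,x]$, with $x\in[x_0,x_*]$. Then $|v_{\sigma_k}|\le2e^{-\theta_k}$ on $[x-r_k,x]$, and $|v_{\sigma_k}|\le Ce^{\eta\theta_k/4}$ on the disc of center $x$ and radius $2r_k$. For large $k$, it follows that on $[x,x+r_k]$,
$$|v|\le e^{-\theta_k}+2Ce^{-3\eta\theta_k/4}\le e^{-\theta_{k-1}}.$$
Given a large $j$, choose $n$ with $r_{j+1}+\dots+r_n>x_*-x_0$. We start at $x_0$ and apply this step for $k=n,n-1,\dots$ until we pass $x_*$. This gives $|v|\le e^{-\theta_j}$ on $[x_0,x_*]$, and we let $j\to\infty$. ∎

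**Proof of Theorem 3.1.** Theorem 3.3 shows that 1 implies 2. The sphere shows that 2 implies 3. Assume now that 3 holds at $p$ and that (K) fails. We absorb $\ell$ into $F$.

Let $\gamma$ be a unit-speed geodesic from $p$ with first conjugate time $t_*$. The matrix $J(0,t)^{-1}$ is meromorphic with a pole at $t_*$. A normal Jacobi field can take any normal value at $t_*$, and $F'(t_*)\ne0$. Hence there are a normal vector $e$ and a normal Jacobi field $Y$ such that
$$N(t)=-F'(t)\big\langle e,J(0,t)^{-1}Y(t)\big\rangle$$
has a pole of some order $k\ge1$ at $t_*$. Let $p_a=\exp_p(ae)$, and let $\gamma_b$ be an analytic family of unit-speed geodesics with $\gamma_0=\gamma$ and variation field $Y$. Fix $t_0>0$ so small that $\gamma([0,2t_0])$ lies in an open convex normal neighborhood of $p$ on which the kernel is positive definite.

Let $\epsilon$ be small and $t\in[t_0,t_*-\epsilon]$. The differential of $\exp_p$ at $t\gamma'(0)$ has an inverse of norm at most $\epsilon^{-m}$, for a fixed integer $m$. Set $n=2m+2$. In finitely many analytic charts, the equation
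$$\exp_{p_a}(X)=\gamma_b(t)$$
has bounded holomorphic data on fixed complex neighborhoods. For complex $|a|,|b|\le\epsilon^n$, the contraction principle therefore gives a unique solution $X(a,b,t)$ within distance $\epsilon^{m+1}$ of $t\gamma'(0)$. It is holomorphic in $(a,b)$ and analytic in $t$. The holomorphic extension $q(a,b,t)$ of its squared length is close to $t^2$. Hence
$$u_{a,b}(t)=\int e^{-\lambda q(a,b,t)}d\nu(\lambda)$$
is holomorphic in $(a,b)$, analytic in $t$ and bounded by $1$.

For real $a,b$ and $t\in[t_0,2t_0]$, we have $u_{a,b}(t)=F(d_M(p_a,\gamma_b(t)))$. By Lemmas A.5 and A.6, $u_{a,b}$ coincides on $(t_0,t_*-\epsilon)$ with an element of $\mathcal B$. Take $s=\epsilon^{3n}$. Formula (9) and Cauchy's estimates for the third derivatives in $(a,b)$ give, uniformly on this interval,
$$s^{-2}(u_{s,s}-u_{s,0}-u_{0,s}+u_{0,0})=N+O(1). \tag{10}$$

Let $\phi$ be a smooth probability density supported in $(-2,-1)$, let $j=12n$, and define
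$$\mathcal L_\epsilon(h)=\int h(t_*+\epsilon x)\,\phi^{(j)}(x)\,dx.$$
The $j$-th derivative of $x^{-k}$ has constant sign on $(-2,-1)$. Therefore $\mathcal L_\epsilon(N)=(c+o(1))\epsilon^{-k}$ with $c\ne0$. For $h\in\mathcal B$, splitting the integral at $|\xi|=\epsilon^{-1/2}$ gives
$$|\mathcal L_\epsilon(h)|^2\le\int|\epsilon\xi|^{2j}|\hat\phi(\epsilon\xi)|^2d\Lambda(\xi)\le C\epsilon^j+C\epsilon^{-1}\rho(\epsilon^{-1/2}).$$
Since (K) fails, $\rho(\sigma)\le e^{-\sqrt\sigma}$ along a sequence $\sigma\to\infty$. For $\epsilon=\sigma^{-2}$, we get $\mathcal L_\epsilon(h)=O(\epsilon^{6n})=O(s^2)$, uniformly over $\mathcal B$. Then (10) gives $\mathcal L_\epsilon(N)=O(1)$, a contradiction. ∎

### A.3 The curvature bound

**Proof of Theorem 3.4.** Replacing $F$ by $F(\cdot/\ell)$ multiplies $R$ by $\ell$, so we take $\ell=1$. Let $\gamma$ be a unit-speed geodesic with $\gamma(0)\in U$. We work in a small convex neighborhood of $\gamma(0)$ and on a short compact interval $\mathcal I$ around $0$. The kernel is smooth there, so its canonical feature map $\Phi$ is smooth [23, Section 4.3]. Let $\Sigma=\{|\operatorname{Im}t|<R/2\}$.

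*Step 1: holomorphic extension.* The map $t\mapsto e^{i\xi t}\in L^2(\Lambda)$ is holomorphic on $\Sigma$, with squared norm $\int e^{4\lambda(\operatorname{Im}t)^2}d\nu$. By the identity theorem, its values lie in the closed span of its values on $\mathcal I$. Let $\gamma_b$ be a smooth family of unit-speed geodesics with normal variation field $Y$. The isometry in the proof of Lemma A.5 extends $t\mapsto\Phi(\gamma_b(t))$ holomorphically to $\Sigma$, with bounds on smaller strips that do not depend on $b$.

We claim that $\Psi_Y(t)=d\Phi(Y(t))$ also extends to $\Sigma$. For each $k$, there are finite difference coefficients $c_0,\dots,c_k$ such that, on $\mathcal I$,
$$L_b(t):=b^{-1}\sum_{j=0}^kc_j\Phi(\gamma_{jb}(t))=\Psi_Y(t)+O(b^k).$$
The difference $L_b-L_{b/2}$ is $O(b^k)$ on $\mathcal I$ and $O(1/b)$ on smaller strips. On any compact rectangle in $\Sigma$ around $\mathcal I$, it is thus $O(b^{k\eta-1})$, where the two-constants exponent $\eta$ does not depend on $k$. For $k>1/\eta$, the sequence $L_{2^{-i}}$ converges uniformly on the rectangle. This proves the claim.

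*Step 2: a Pick function.* Let $A$ be the normal Jacobi matrix with $A(0)=I$ and $A'(0)=0$, and set $Z(t)=A(t)^{-1}J(0,t)$. The constancy of Wronskians gives $Z'=(A^\top A)^{-1}$. Hence $Z$ is symmetric and
$$J(s,t)=A(t)\big(Z(t)-Z(s)\big)A(s)^\top,\qquad Z(t)=tI+\tfrac13t^3\mathcal R+O(t^4),$$
where $\mathcal R$ is the Jacobi curvature operator at $\gamma'(0)$.

Let $\Psi_i$ be the extensions from Step 1 for the columns of $A$, and let $N(s,t)_{ij}=\langle\Psi_j(t),\Psi_i(\bar s)\rangle$. The matrix $N$ is holomorphic on $\Sigma\times\Sigma$, and $N(\bar t,t)$ is positive semidefinite. On $\mathcal I\times\mathcal I$, formula (9) reads
$$N(s,t)\big(Z(t)-Z(s)\big)=-F'(t-s)\,I. \tag{11}$$
Thus $Z(t)=-F'(t)N(0,t)^{-1}$ extends meromorphically to $\Sigma$, and (11) persists away from its poles. Taking $s=\bar t$ and $y=\operatorname{Im}t>0$, we get
$$N(\bar t,t)\operatorname{Im}Z(t)=\Big(2y\int\lambda e^{4\lambda y^2}d\nu\Big)I.$$
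So $\operatorname{Im}Z$ is positive definite in the upper half of $\Sigma$. This excludes poles there for each function $\langle e,Ze\rangle$ with $e$ real, and hence for $Z$.

*Step 3: finite $R$.* The map $t(w)=(R/\pi)\operatorname{artanh}w$ sends the upper half-plane to the upper half of $\Sigma$. For a unit normal vector $e$, the function
$$\big\langle e,Z(t(w))e\big\rangle=\frac R\pi\Big[w+\frac13\Big(1+\frac{R^2}{\pi^2}\langle e,\mathcal Re\rangle\Big)w^3+O(w^4)\Big]$$
maps the upper half-plane to itself and is real analytic near $0$. By the Nevanlinna representation, its third derivative at $0$ is $6\int x^{-4}d\sigma(x)$ for a nonnegative measure $\sigma$. Hence $\langle e,\mathcal Re\rangle\ge-\pi^2/R^2$.

*Step 4: $R=\infty$.* The matrix $P(t)=-Z(t)^{-1}=N(0,t)/F'(t)$ has positive imaginary part in the upper half-plane, and it is real analytic on $\mathbb R\setminus\{0\}$. The Nevanlinna measure of each $\langle e,Pe\rangle$ is therefore concentrated at $0$. Comparing with the expansion of $Z$, we find
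$$P(t)=-t^{-1}I+\tfrac13t\,\mathcal R.$$
Suppose that $\mathcal R$ has an eigenvalue $\kappa\ne0$. Choose distinct real $s,t$, outside the poles of $Z$, with $st=-3/\kappa$. Then $P(t)-P(s)$ is singular, and so is $Z(t)-Z(s)=Z(t)(P(t)-P(s))Z(s)$. This contradicts (11), since $F'(t-s)\ne0$. Hence $\mathcal R=0$. ∎

**Proof of Proposition 3.5.** On three-dimensional hyperbolic space, the spherical functions $\sin(\xi r)/(\xi\sinh r)$, $\xi>0$, are positive definite functions of the distance $r$ (see [7]). Inversion of the sine transform gives
$$e^{-\lambda r^2}=\int_0^\infty w_\lambda(\xi)\frac{\sin(\xi r)}{\sinh r}\,d\xi,\qquad w_\lambda(\xi)=(\pi\lambda)^{-1/2}e^{(1-\xi^2)/(4\lambda)}\sin\frac\xi{2\lambda}.$$
Take $d\nu\propto e^{-R^2\lambda}1_{\{\lambda\ge L\}}d\lambda$ with $L\ge1$. Its radius of analyticity is $R$. By Fubini's theorem, it suffices to prove that
$$w(\xi)=\int_L^\infty w_\lambda(\xi)e^{-R^2\lambda}d\lambda\ge0\qquad\text{for all }\xi>0.$$

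For $\xi\le2\pi L$, the integrand is nonnegative. For $\xi>2\pi L$, it can be negative only when $\lambda<\xi/(2\pi)$. The exponent $-\xi^2/(4\lambda)-R^2\lambda$ increases with $\lambda$ on this range. Keeping also the positive contribution of $\lambda\in[\xi/(2R),\xi/(2R)+1]$, we obtain
$$w(\xi)\ge c\,\xi^{-1/2}e^{-R\xi}-C\xi\,e^{-\xi(\pi^2+R^2)/(2\pi)},$$
with $c,C>0$ depending only on $R$. Since $(\pi^2+R^2)/(2\pi)>R$, this is positive for all $\xi>2\pi L$ when $L$ is large. ∎

## B Proofs for Section 4

**Proof of Proposition 4.1.** The function (1) is analytic in the means and the invertible covariances. By the Cauchy–Schwarz inequality, means and covariances are Lipschitz functions for $\mathcal W_2$ on compact sets. Hence $\mathcal W_2^2$ is a regular divergence, and both positive statements follow from Theorem 3.3.

Conversely, assume that $F(\mathcal W_2)$ is positive definite near $P$, with $\ell$ absorbed into $F$, and that (K) fails. After a rotation, the covariance of $P$ is diagonal with first entries $a^2,b^2$, where $a,b>0$. We vary only this $2\times2$ block. Fix $c\ne b$ close to $b$. For $t$ near $a$ and small $\epsilon\ne0$, consider
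$$A_t=\begin{pmatrix}t^2&0\\0&b^2\end{pmatrix},\qquad B_\epsilon=\begin{pmatrix}a^2&\epsilon\\\epsilon&c^2\end{pmatrix}.$$
The curve $t\mapsto A_t$ is an isometric embedding. For a positive $2\times2$ matrix $X$, we have $(\operatorname{tr}X^{1/2})^2=\operatorname{tr}X+2\sqrt{\det X}$. The squared distance between $A_t$ and $B_\epsilon$ is therefore
$$q_\epsilon(t)=t^2+a^2+b^2+c^2-2\sqrt{a^2t^2+b^2c^2+2tb\sqrt{a^2c^2-\epsilon^2}}.$$
For $\epsilon\ne0$, the outer radicand is positive for all real $t$, and it is at most $(a|t|+bc)^2$. So $q_\epsilon$ is analytic on $\mathbb R$ and $q_\epsilon\ge(b-c)^2>0$. Lemmas A.5 and A.6 give $F(\sqrt{q_\epsilon})\in\mathcal B$. Letting $\epsilon\to0$, we obtain $F(\sqrt{q_0})\in\mathcal B$, where
$$q_0(t)=t^2+a^2+b^2+c^2-2|at+bc|.$$
For $t>0$, $q_0$ equals $\tilde q(t)=(t-a)^2+(b-c)^2$, which is positive and analytic on $\mathbb R$. By Lemma A.6, $F(\sqrt{q_0})=F(\sqrt{\tilde q})$ on $\mathbb R$. This is impossible, because $F$ is strictly decreasing on $[0,\infty)$ and $q_0(t)<\tilde q(t)$ for $t<-bc/a$. ∎
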